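# A Quasi-Polynomial Algorithm for the Approximate Inference of Multiple Context Free Languages, Length by Length, from Uniform Examples and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every multiple context free language, and so every tree adjoining or minimalist language, can be learned approximately at each length $n$ from positive data and a membership oracle. Nothing is assumed about ambiguity or context distributions, but the examples must be roughly uniform on the sentences of length $n$. For fixed fan-out, the learner uses polynomially many examples and quasi-polynomial time. It returns a recogniser, not a grammar, that makes at most $\varepsilon$ times as many errors as there are sentences of length $n$. The same algorithm learns grammars with conjunction, such as Binary Feature Grammars, under two restrictions: each letter is read a bounded number of times, and the language fills an inverse polynomial fraction of a language with a small conjunction-free grammar. Under a cryptographic assumption, neither restriction can be dropped.

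## 1 Introduction

Clark, Eyraud and Habrard [1] set out to reconcile learnability with the formalisms that natural language requires, such as Tree Adjoining Grammars. They introduced Binary Feature Grammars (BFG), and identified in the limit, from positive data and membership queries, the context free languages with a finite context property and a finite kernel property. The approach has since been extended to multiple context free grammars [2, 3], to conjunctive grammars [4] and to richer descriptions of non-terminals [5]. Each extension needs a distributional condition on the target grammar. Some concession is unavoidable: under cryptographic assumptions, even context free grammars cannot be efficiently predicted with membership queries when the distribution of examples is arbitrary [6].

In this paper we place the condition on the data instead. The learner sees roughly uniform sentences of length $n$ and must reach precision and recall close to one at that length. We prove that *all* multiple context free languages are then learnable in quasi-polynomial time. We know of no earlier result of this kind for all tree adjoining languages.

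Section 3 presents *charts*, a common form for multiple context free grammars and BFGs at one length. Section 4 develops two tools. The first uses contexts from the sample to locate the language inside $\Sigma^n$. The second predicts the status of a new string from strings in which parts of it have been replaced by stored material. Section 5 combines them and proves the main result, Theorem 2, which also covers conjunction under the two restrictions stated in the abstract. Section 6 shows that both restrictions are needed if suitable pseudorandom functions exist.

## 2 Basic Definitions

Let $\Sigma$ be a finite alphabet, $n\ge2$ and $[n]=\{1,\dots,n\}$. Throughout, the target $L\subseteq\Sigma^n$ is the nonempty set of sentences of length $n$.

The *width* of $J\subseteq[n]$ is its number of maximal intervals. A *piece* on $J$ is an element of $\Sigma^J$, and $w_J$ is the restriction of the string $w$ to $J$. A *context* for $J$ is a piece $c$ on $[n]\setminus J$. We write $c\odot u$ for the union of two pieces on disjoint sets, and put
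$$Q(c)=\{u\in\Sigma^J\mid c\odot u\in L\}.$$
For each $J$, the sizes $|Q(c)|$ sum to $|L|$.

**Definition 1.** *A multiple context free grammar (MCFG) of fan-out $r$ has non-terminals that derive tuples of at most $r$ nonempty strings. A rule is either $A\to a$, or builds a tuple for $A$ by concatenating the components of a tuple for $B$ and a tuple for $C$, each component being used exactly once. The start symbol derives single strings.*

Every multiple context free language without the empty string has a grammar in this form for some $r$ [7, 8]. Context free languages have $r=1$ and tree adjoining languages have $r=2$ [7, 9]. Minimalist languages are also included [10].

A BFG [1] has a finite set of features, and rules $x\to a$ and $x\to yz$, where $x,y,z$ are sets of features, here assumed nonempty. The first rule gives the letter $a$ all the features in $x$. The second gives them to $uv$ whenever $u$ has all of $y$ and $v$ has all of $z$. The language consists of the strings that receive a designated feature.

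## 3 Charts

At a fixed length, all we need from a grammar is the set of entries that a parser could place in its table.

**Definition 2.** *A chart of size $m$ and width $r$ has at most $m$ items. Each item $\alpha$ has a nonempty scope $J(\alpha)\subseteq[n]$ of width at most $r$, and a root item has scope $[n]$. There are three kinds of production:*

- *$\alpha\to a$, where $a\in\Sigma$ and $J(\alpha)$ is a singleton;*
- *concatenations $\alpha\to\beta\gamma$, where $J(\alpha)$ is the disjoint union of $J(\beta)$ and $J(\gamma)$;*
- *conjunctions $\alpha\to\beta\,\&\,\gamma$, where the three scopes are equal.*

*A chart without conjunctions is called plain.*

A *derivation* of $u\in\Sigma^{J(\alpha)}$ from $\alpha$ is a finite binary tree of items with root $\alpha$. Its internal nodes follow productions, and a leaf $\beta$ with scope $\{i\}$ must have the production $\beta\to u_i$. We say that this leaf *reads* position $i$. The positions read below a node are exactly those in its scope.

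Let $[\alpha]$ be the set of pieces derived from $\alpha$. The language of the chart is $[\text{root}]$. The chart has *reading number* $q$ if every string of its language has a derivation that reads each position at most $q$ times. Plain charts have reading number 1.

### 3.1 Charts and Grammars

An MCFG with $s$ non-terminals and fan-out $r$ gives a plain chart of size $sn^{2r}$ and width $r$. An item is a non-terminal together with disjoint intervals for its components, and the productions are the instances of the rules.

A BFG of total size $s$ gives a chart of size $O(sn^2)$ and width 1. An item is a set of features together with an interval. A rule $x\to yz$ gives the concatenations $(\{f\},I\cup I')\to(y,I)(z,I')$, for $f\in x$ and $I'$ immediately following $I$. Conjunctions then break up $y$ and $z$ one feature at a time. The reading number of the BFG is that of this chart.

### 3.2 Backbones and Fragments

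**Definition 3.** *A backbone of ratio $\tau$ for $L$ is a plain chart whose language $B$ satisfies $L\subseteq B$ and $|B|\le\tau|L|$. The class $\mathcal L(n,m,r,q,\tau)$ consists of the nonempty $L\subseteq\Sigma^n$ that have a chart with reading number $q$ and a backbone of ratio $\tau$, both of size $m$ and width $r$.*

A plain chart is its own backbone, so every MCFG qualifies with $q=\tau=1$. The BFG for $\{a^ib^ic^id\}$ in [1] has reading number 2, and $\{a^ib^ic^jd\}$ gives it a backbone of ratio $n$. The learner is shown neither the chart nor the backbone.

A *fragment* of a chart is an item $\alpha$, or a pair $\alpha/\beta$ with $J(\beta)\subsetneq J(\alpha)$. The scope of $\alpha/\beta$ is $J(\alpha)\setminus J(\beta)$. A piece $u$ on this scope belongs to $[\alpha/\beta]$ if there is a path of concatenations from $\alpha$ down to $\beta$ whose side items derive the corresponding parts of $u$. There are at most $m^2$ fragments, and their scopes have width at most $2r$.

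For a fragment $\varphi$ of the backbone, let $O(\varphi)=\{c\mid c\odot[\varphi]\subseteq B\}$. Then
$$|O(\varphi)|\cdot|[\varphi]|\le\tau|L|.\tag{1}$$

Put $H=3\lceil\log_{3/2}n\rceil$. The next lemma is the usual balancing of a derivation tree [11].

**Lemma 1.** *Every $w\in B$ has a binary tree of height at most $H$, labelled by fragments of the backbone, with the following properties.*

1. *The root is labelled by the root item, and the leaves have singleton scopes.*
2. *If $\varphi$ has children $\varphi',\varphi''$, their scopes partition its scope and $[\varphi']\times[\varphi'']\subseteq[\varphi]$.*
3. *Every label $\varphi$ satisfies $w\in O(\varphi)\odot[\varphi]$.*

*Proof.* Fix a derivation of $w$. We cut it repeatedly into parts. A part is a full subtree $x$, or a subtree $x$ with a lower subtree $y$ removed, written $x/y$. When $y$ is a child of $x$, we use the sibling subtree of $y$ in place of $x/y$. Each part is labelled by its fragment. Properties 2 and 3 hold because a part can be replaced by any other instance of the same fragment.

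Consider a part with $t\ge2$ leaves. If it is a full subtree $x$, descend into the larger child until reaching a node $y$ with at most $2t/3$ leaves. This node has more than $t/3$ leaves, so $y$ and $x/y$ each have at most $2t/3$.

If the part is $x/y$, choose a side subtree of the path from $x$ to $y$ such that the side subtrees above it have at most $t/2$ leaves in all, and likewise those below it. At most two cuts on the path isolate this subtree, and a third splits it as before unless it is a leaf.

In both cases, three levels leave only parts with at most $2t/3$ leaves. □

We fix one such tree for each $w$ and call it the *cut tree* of $w$.

## 4 Inference

The learner faces two difficulties. First, $L$ may be an exponentially small part of $\Sigma^n$, so that blind queries never meet it. The backbone deals with this. Secondly, the final hypothesis must judge new strings without the oracle. The reading number deals with that.

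In this section $L\in\mathcal L(n,m,r,q,\tau)$ and $0<\varepsilon\le1/2$. The sample $D$ consists of independent examples from a distribution on $L$ that is *$\tau$-uniform*: every string of $L$ has probability at least $1/(\tau|L|)$.

### 4.1 Narrow Contexts and the Basis

A *cell* is a triple $v=(\ell,J,c)$. Its level is $\ell\in\{0,\dots,H\}$. Its scope $J$ is nonempty, has width at most $2r$, and is a singleton exactly when $\ell=0$. Its context $c$ is the restriction of some example to $[n]\setminus J$. The *root cell* has level $H$, scope $[n]$ and the empty context. Counting examples with repetition, we set
$$\rho=\frac{\varepsilon^2}{64m^2},\qquad |D|=\Big\lceil\frac{\tau^2}{\rho^2}\ln\frac1\rho\Big\rceil,\qquad N=(H+1)(n+1)^{4r}|D|,\qquad\theta=\frac{\rho^3}{\tau N^3}.$$
There are at most $N$ cells.

**Definition 4.** *A basis assigns a set $K_v\subseteq Q(c)$ to each cell $v=(\ell,J,c)$, in order of level. At level 0, $K_v=Q(c)$. At higher levels, a box for $v$ is a nonempty product $K_{v'}\times K_{v''}$, where $v',v''$ have lower level and their scopes partition $J$. Each box is either kept or discarded, and $K_v$ is the intersection of $Q(c)$ with the union of the kept boxes. The density of a box is the fraction of it that lies in $Q(c)$.*

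The sets $K_v$ may be exponentially large, and only the lists of kept boxes are stored. With the oracle, membership in $K_v$ can be decided by dynamic programming over the cells. To sample from these sets we use the method of Karp, Luby and Madras [12], much as Gore et al. [13] do for a known grammar.

**Lemma 2.** *A basis can be built with the oracle so that, with probability at least $1-\varepsilon/4$:*

1. *kept boxes have density at least $\theta/8$, and discarded boxes have density at most $\theta$;*
2. *each nonempty $K_v$ carries a distribution $\mu_v$ such that, for cells with disjoint scopes, the product of the $\mu_v$ is pointwise within a factor 2 of uniform.*

*As long as no estimate in the construction has failed, building the basis and drawing from any $\mu_v$ take expected time $(N|\Sigma|/\theta)^{O(H)}$.*

*Proof.* We maintain numbers $W_v$ such that
$$|\ln(W_v\,\mu_v(u))|\le\frac{|J|-1}{4n}\qquad\text{for all }u\in K_v.\tag{2}$$
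In a product over disjoint scopes, any two points then have probabilities within a factor $e^{1/2}<2$. This gives property 2. At level 0 we list $K_v$, and take $\mu_v$ uniform and $W_v=|K_v|$.

At a higher cell, estimate for each box the probability of $Q(c)$ under $\mu_{v'}\times\mu_{v''}$ to within $\theta/8$. Keep the box if the estimate is at least $3\theta/8$. The probability is then at least $\theta/4$ for a kept box and at most $\theta/2$ for a discarded one. This gives property 1.

Suppose some box is kept, and let $W$ be the sum of $W_{v'}W_{v''}$ over the kept boxes. A *trial* chooses a kept box with probability $W_{v'}W_{v''}/W$ and draws $u$ from $\mu_{v'}\times\mu_{v''}$. It succeeds if $u\in Q(c)$ and the chosen box is the first kept box containing $u$. Let $\pi$ be the probability of success, and let $\mu_v$ be the distribution of $u$ given success.

By (2) for $v'$ and $v''$, a trial succeeds with a given $u\in K_v$ with probability within a factor $e^{(|J|-2)/(4n)}$ of $1/W$. There are at most $N^2$ kept boxes, each of size at most $8|K_v|/\theta$. Hence $W\le8e^{1/4}N^2|K_v|/\theta$ and $\pi\ge\theta/(16N^2)$. Compute an estimate $\hat\pi$ within a factor $e^{1/(4n)}$ of $\pi$, and put $W_v=W\hat\pi$. Then (2) holds for $v$.

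There are at most $2N^3$ estimates. By Hoeffding's inequality, a number of trials polynomial in $N/\theta$ makes each fail with probability at most $\varepsilon/(8N^3)$. A draw from $\mu_v$ takes on average at most $32N^2/\theta$ draws at lower levels, which gives the time bound. □

We now show that the basis captures most of $L$. In [1], a fiducial set of contexts characterises a category exactly. Here it is enough that a context accepts the piece in question and not too much else, and the sample supplies such contexts for most sentences.

**Lemma 3.** *With probability at least $1-\varepsilon/4$ over $D$, every basis with property 1 of Lemma 2 satisfies $|L\setminus K_{\rm root}|\le\varepsilon|L|/2$.*

*Proof.* Let $\varphi$ be a fragment of the backbone, with scope $J$ and $f=|[\varphi]|>0$. Put $L_\varphi=L\cap(O(\varphi)\odot[\varphi])$. Call a context $c$ for $J$ *narrow* if $|Q(c)|\le f/\rho$. Call $w\in L_\varphi$ *served* at $\varphi$ if $w_J\in Q(c)$ for a narrow context $c$ of some example.

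We first bound the number of unserved strings. Call $c$ *useful* if $\rho f/\tau\le|Q(c)|\le f/\rho$. We set aside three groups of strings of $L_\varphi$, each of size at most $\rho|L|$.

- Strings whose own context has $|Q(c)|>f/\rho$. There are at most $\rho|L|/f$ such contexts, and each contributes at most $f$ strings.
- Strings whose own context has $|Q(c)|<\rho f/\tau$. There are at most $|O(\varphi)|\rho f/\tau$ of these, and (1) applies.
- Strings whose own context is useful, but whose piece $w_J$ lies in $Q(c)$ for fewer than $\rho|L|/f$ useful contexts $c$. There are at most $f$ such pieces.

For any other $w\in L_\varphi$, the useful contexts that accept $w_J$ occur in at least $\rho^2|L|/\tau$ strings of $L$. Each example therefore serves $w$ with probability at least $\rho^2/\tau^2$, and $w$ is unserved with probability at most $\rho$.

Summing over fragments, the expected number of strings that are unserved somewhere is at most $4\rho m^2|L|=\varepsilon^2|L|/16$. By Markov's inequality, with probability at least $1-\varepsilon/4$ there are at most $\varepsilon|L|/4$ of them.

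Now let $w\in L\setminus K_{\rm root}$ be served at every node of its cut tree. Assign to each node a cell with the same scope and with a context that serves $w$ there. The level is 0 at a leaf, and $H$ minus the depth elsewhere. At the leaves we have $w_J\in K_v$. Take a deepest node $\varphi$ whose cell $v=(\ell,J,c)$ has $w_J\notin K_v$, and let its children be $\varphi',\varphi''$, with cells $v',v''$.

The piece $w_J$ lies in $Q(c)\cap(K_{v'}\times K_{v''})$, so this box was discarded. The contexts of $v'$ and $v''$ are narrow, so
$$|Q(c)\cap(K_{v'}\times K_{v''})|\le\theta\,\frac{|[\varphi']|}{\rho}\,\frac{|[\varphi'']|}{\rho}\le\frac{\theta\,|[\varphi]|}{\rho^2}.$$
The context of $w$ lies in $O(\varphi)$. By (1), each choice of $(\varphi,v,v',v'')$ thus accounts for at most $\theta\tau|L|/\rho^2$ strings. There are at most $m^2N^3$ choices, giving a total of at most $\rho m^2|L|\le\varepsilon|L|/4$. □

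### 4.2 Split Sets and Completion

We turn to the second difficulty. If a string is divided into enough parts, then any one derivation leaves some two of them independent, once the others are fixed.

**Definition 5.** *A subset of $X_1\times\dots\times X_k$ is split if, for some $i\ne j$, it is the intersection of a set that does not depend on coordinate $i$ and a set that does not depend on coordinate $j$.*

Put $k=16qr^3+2$ and $M=m^{12qrk}$.

**Lemma 4.** *Let $J_1,\dots,J_k$ be disjoint nonempty sets of width at most $2r$, and let $c$ be a context for their union. Then $Q(c)\subseteq\Sigma^{J_1}\times\dots\times\Sigma^{J_k}$ is a union of at most $M$ split sets.*

*Proof.* Mark the first position of every maximal interval of every $J_i$. An interval with no marked position meets at most one $J_i$.

Take $w\in L$ and a derivation that reads each position at most $q$ times. It has $b\le2qrk$ leaves that read marked positions. Call a node *branching* if both its children have such a leaf at or below them. The subtree joining these leaves to the root consists of $2b-1$ paths. Each runs from the root or a child of a branching node down to a branching node or a marked leaf.

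A conjunction with a marked leaf below it is branching, since its children have the same scope. So every step along one of the paths is a concatenation. A path with at least one step therefore gives a fragment $\varphi$ with $w_{J(\varphi)}\in[\varphi]$. Its scope has no marked position and has width at most $2r$, so it meets at most $2r$ of the $J_i$. Each marked leaf gives a condition of the same form on a single position.

Let $E$ be the set of strings that satisfy all these conditions. Then $w\in E$. Also $E\subseteq L$, because the witnesses for the conditions can be reassembled at the branching nodes into a derivation. The set $E$ is determined by at most $3b\le6qrk$ fragments. So at most $M$ such sets arise, and their union is $L$.

Call $\{i,j\}$ *linked* if the scope of one condition of $E$ meets both $J_i$ and $J_j$. The number of linked pairs is at most
$$2b\binom{2r}{2}\le8qr^3k<\binom k2.$$
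Choose an unlinked pair $\{i,j\}$. The conditions that meet $J_j$ do not depend on coordinate $i$, and the others do not depend on coordinate $j$. So $E$, restricted by $c$, is split. □

The next lemma needs two known facts. We write $\operatorname{avg}$ for the average over a finite list, and take $\operatorname{sgn}0=1$.

**Fact A** (Alon and Naor [14]). There are a constant $0<\kappa\le1$ and a deterministic polynomial algorithm that, given a rational matrix $(R_{uv})$, finds signs for which $\sum R_{uv}\sigma'_u\sigma_v$ is at least $\kappa$ times its maximum over all signs.

**Fact B** (symmetrisation and contraction [15, Chapter 26]). Let $Y$ be a list of $t$ independent copies of a random vector $y$ in the unit ball of a Euclidean space. Then
$$\mathbb E\sup_{\|a\|\le1}\Big(\operatorname{avg}_{y\in Y}|\langle a,y\rangle|-\mathbb E_y|\langle a,y\rangle|\Big)\le\frac2{\sqrt t}.$$

Suppose that we can predict a union of split sets, with some errors, whenever one coordinate is set to a stored value. The lemma shows that we can then predict it when all coordinates are new. It will be applied recursively, so it is essential that the new error is *linear* in the old ones.

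**Lemma 5.** *Let $X=X_1\times\dots\times X_k$ be finite, with a product distribution $\mu=\mu_1\times\dots\times\mu_k$. Let $g$ be the indicator of a union of at most $M$ split sets. Let $g_1,\dots,g_k:X\to\{0,1\}$, put $e_j=\mu(g_j\ne g)$, and let $1/\eta$ be a positive integer.*

*There is a procedure that draws a list $S_j$ of at most $2k/\eta^4$ independent values from each $\mu_j$, and defines $h:X\to\{0,1\}$ with*
$$\mathbb E\,\mu(h\ne g)\le\frac{21Mk^2}{\kappa}\Big(\eta+\sum_je_j\Big).$$
*Computing $h(x)$ takes time $(k/\eta)^{O(k)}$, and evaluates each $g_j$ only at points whose $j$th coordinate is in $S_j$.*

*Proof.* Let $\operatorname{cl}(y)=\min(1,\max(0,y))$. We construct real functions $p_0=0,p_1,\dots,p_T$ on $X$, where $T=1/\eta^2$. In round $t$ write
$$R=\operatorname{cl}(p_t)-g,\qquad R^j=\operatorname{cl}(p_t)-g_j.$$
These functions take values in $[-1,1]$, and $\mathbb E_\mu|R^j-R|=e_j$.

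Fix $i<j$. For each value $z$ of the other $k-2$ coordinates, view $R$ as a matrix $R(u,v)$ with $u\in X_i$ and $v\in X_j$. Let $\|R\|_z$ be the maximum of $\mathbb E_{u,v}R(u,v)a(u)b(v)$ over functions $a,b$ with values in $[-1,1]$. Put $\|R\|_{ij}=\mathbb E_z\|R\|_z$.

*One update.* Draw fresh lists $U,U'$ from $\mu_i$ and $V$ from $\mu_j$, each of length $1/\eta^2$. The same lists are used for all $z$. For each $z$, apply Fact A to $R^j$ on $U\times V$, obtaining column signs $\sigma_v$. Define
$$a(u)=\operatorname{sgn}\operatorname{avg}_{v\in V}\sigma_vR^j(u,v),\qquad b(v)=\operatorname{sgn}\operatorname{avg}_{u\in U'}a(u)R^i(u,v),$$
and let $\Delta_{ij}(u,v,z)=a(u)b(v)$.

For fixed $z$, the following inequalities hold in expectation over the three lists:
$$\begin{aligned}
\kappa\|R^j\|_z&\le\operatorname{avg}_{u\in U}\big|\operatorname{avg}_{v\in V}\sigma_vR^j(u,v)\big|\\
&\le\mathbb E_u\big|\operatorname{avg}_{v\in V}\sigma_vR^j(u,v)\big|+2\eta\\
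&\le\operatorname{avg}_{v\in V}\big|\mathbb E_u\,a(u)R^j(u,v)\big|+2\eta\\
&\le\mathbb E_v\big|\mathbb E_u\,a(u)R^j(u,v)\big|+4\eta\\
&\le\mathbb E_v\big|\mathbb E_u\,a(u)R^i(u,v)\big|+\mathbb E_{u,v}|R^i-R^j|+4\eta\\
&\le\mathbb E_{u,v}\,a(u)b(v)R^i(u,v)+\mathbb E_{u,v}|R^i-R^j|+6\eta.
\end{aligned}$$
The first line follows from Fact A, by comparison with the optimal functions restricted to $U$ and $V$. The second is Fact B for $U$, in the space $L^2(V)$ with $V$ fixed. The third is the definition of $a$. The fourth is Fact B for $V$, in the space $L^2(\mu_i)$, and the fifth is the triangle inequality. For the last, let $y=\mathbb E_u\,a(u)R^i(u,v)$ and let $\hat y$ be its estimate from $U'$, which is independent of $a$. Then $y\operatorname{sgn}\hat y\ge|y|-2|y-\hat y|$ and $\mathbb E|y-\hat y|\le\eta$.

Replace $R^i$ and $R^j$ by $R$ and average over $z$. Given the earlier rounds, we obtain
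$$\mathbb E\langle R,\Delta_{ij}\rangle_\mu\ge\kappa\|R\|_{ij}-2e_i-2e_j-6\eta.\tag{3}$$
Let $\Delta$ be the average of the $\Delta_{ij}$ over all pairs, and put $p_{t+1}=p_t-\eta\Delta$.

*Progress.* Let $\Psi(y)=\int_0^y\operatorname{cl}$ and $\Phi(p)=\mathbb E_\mu[\Psi(p)-gp]$. Then $\Phi(p_0)=0$ and $\Phi\ge-1/2$. Since $\operatorname{cl}$ is 1-Lipschitz and $|\Delta|\le1$,
$$\Phi(p_{t+1})\le\Phi(p_t)-\eta\langle R,\Delta\rangle_\mu+\eta^2/2.$$
So the average of $\langle R,\Delta\rangle_\mu$ over the $T$ rounds is at most $\eta$. With (3), this gives
$$\operatorname{avg}_{t<T}\mathbb E\max_{i<j}\|R\|_{ij}\le\frac{k^2}{2\kappa}\Big(7\eta+2\sum_je_j\Big).\tag{4}$$

*Error.* Let $\nu(x)$ be the number of the given split sets that contain $x$. Where $g=0$ we have $R\ge0$ and $\nu=0$. Where $g=1$ we have $R\le0$ and $\nu\ge1$. Hence $|R|\le R(1-2\nu)$ everywhere, and so
$$\mathbb E_\mu|R|\le(2M+1)\max_{i<j}\|R\|_{ij}.$$
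Let $h(x)=1$ when $\operatorname{avg}_{t<T}\operatorname{cl}(p_t(x))\ge1/2$. If $h(x)\ne g(x)$, then $\operatorname{avg}_{t<T}|R(x)|\ge1/2$. The stated bound now follows from (4).

*Computation.* Let $S_j$ collect all the values drawn from $\mu_j$. These draws do not depend on the $g_j$. Given $x$, consider the grid $\prod_j(S_j\cup\{x_j\})$, which has $(k/\eta)^{O(k)}$ points. The values of $p_{t+1}$ on the grid depend only on the values of $p_t$ on the grid, and on those of each $g_j$ at grid points with $j$th coordinate in $S_j$. We compute them round by round. □

## 5 Algorithm

We first state the learning model. The learner is given $\Sigma$, $n$, the bounds $m,r,q,\tau$ and an accuracy $0<\varepsilon\le1/2$. It receives $\tau$-uniform positive examples and may ask membership queries. With probability at least $1-\varepsilon$, it must output a program, with no access to the oracle, that decides a set $\hat L\subseteq\Sigma^n$ satisfying
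$$|\hat L\mathbin\triangle L|\le\varepsilon|L|.$$
This is the relative error criterion studied for Boolean functions in [16, 17]. It forces both precision and recall to be at least $1-\varepsilon$, however sparse $L$ is.

Algorithm 1 uses two procedures, each of which returns a program.

- DECIDE$(v)$ approximates the set $K_v$. The *error* of its output $\hat K$ is $|\hat K\mathbin\triangle K_v|/|K_v|$.
- PREDICT$(v_1,\dots,v_p;c)$ takes $p\le k$ cells with disjoint scopes, and any context $c$ for their union. It approximates membership in $Q(c)$. Its *error* is the fraction of $K_{v_1}\times\dots\times K_{v_p}$ on which it is wrong.

All calls use independent randomness. We set
$$\Lambda=\max\Big(\frac{32N^2}{\theta},\frac{84Mk^3}{\kappa}\Big),\qquad\frac1\eta=\Big\lceil\frac{8(2\Lambda)^{2kH}}{\varepsilon^2}\Big\rceil,\qquad Z=\frac{mn|\Sigma|\tau}{\varepsilon}.$$

```
Algorithm 1: Chart language learning algorithm
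Data:   positive examples, a membership oracle, Σ, n, m, r, q, τ, ε
Result: a program deciding a subset of Σ^n

draw D; build a basis as in Lemma 2; output DECIDE(root cell)

DECIDE(v), where v has context c:
  if v has level 0 then return the list K_v
  for each kept box (v', v'') of v do
      A' ← DECIDE(v');  A'' ← DECIDE(v'');  h ← PREDICT(v', v''; c)
  return the union over these boxes of {u ∈ A' × A'' : h(u) = 1}

PREDICT(v_1, ..., v_p; c):
  (a) if all the cells have level 0 then
        return the table of Q(c), filled in by queries
  (b) else if p = k then
        draw the lists S_j of Lemma 5 from the distributions μ_{v_j}
        for each j and each distinct u in S_j do
            g_j with coordinate j set to u ← PREDICT(all cells but v_j; c ⊙ u)
        return the function h of Lemma 5
  (c) else renumber the cells so that v_1 has the highest level
        for each kept box (v', v'') of v_1 do
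            A' ← DECIDE(v');  A'' ← DECIDE(v'')
            h ← PREDICT(v', v'', v_2, ..., v_p; c)
        return the program that, on input x, applies the h of the first box
        with x_1 ∈ A' × A'', and answers 0 if there is none
```

Step (c) cuts the string into more parts, and step (b) replaces one part by stored values. Together they exhaust the string quickly.

**Lemma 6.** *Calls can be given non-negative integer ranks so that the first call has rank $2kH$ and every call has larger rank than the calls it makes.*

*Proof.* Give DECIDE at level $\ell$ the rank $2k\ell$. For PREDICT, let $\ell$ be the highest level among its cells and $t$ the number of cells at that level. Give it rank $2(k\ell+t)$, plus one if $p=k$.

Step (b) does not increase $k\ell+t$, and it removes the extra one. In step (c), the calls to PREDICT have a smaller value of $k\ell+t$, and the calls to DECIDE have rank at most $2k(\ell-1)$. Finally, DECIDE at level $\ell$ makes calls of rank at most $2k(\ell-1)+4<2k\ell$. □

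**Theorem 1.** *Algorithm 1 uses $O(\tau^2m^4\varepsilon^{-4}\log(m/\varepsilon))$ examples. Its expected running time, up to any failed estimate in Lemma 2, is $Z^{O(q^5r^{13}\log^2n)}$. The same bound holds for the running time of its output.*

*Proof.* The number of examples is $|D|$. Both $N$ and $1/\theta$ are $Z^{O(r)}$, so building the basis or drawing from it costs $Z^{O(r\log n)}$. We also have $\log\Lambda=O(qrk\log Z)$, and therefore $\log(1/\eta)=O(qrk^2H\log Z)$.

A call makes at most $(k/\eta)^{O(1)}$ draws and further calls, or at most $|\Sigma|^k$ direct queries. The program it returns takes $(k/\eta)^{O(k)}$ steps, counting each use of a subprogram as one step. By Lemma 6 the depth is at most $2kH$. The logarithm of either total is thus $O(qrk^4H^2\log Z)$, where $k=O(qr^3)$ and $H=O(\log n)$. □

We stop the algorithm if it runs for more than $4/\varepsilon$ times this bound, so that a bound of the same form holds on every run.

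**Lemma 7.** *Let $L\in\mathcal L(n,m,r,q,\tau)$, and fix a basis with properties 1 and 2 of Lemma 2. A call of rank $i\le2kH$ has expected error at most $(2\Lambda)^i\eta$.*

*Proof.* We use induction on $i$. Calls that involve only level 0 are exact. For any other call, let $e=(2\Lambda)^{i-1}\eta\le1$, which bounds the expected error of each call that it makes. It suffices to prove the bound $\Lambda(e+\eta)$.

Consider a kept box $K'\times K''$ of a cell $v$, with approximations $A'$ and $A''$. We have
$$|(A'\times A'')\mathbin\triangle(K'\times K'')|\le|A'\mathbin\triangle K'|\,|K''|+|K'|\,|A''\mathbin\triangle K''|+|A'\mathbin\triangle K'|\,|A''\mathbin\triangle K''|.$$
The two calls are independent, so the expectation is at most $3e|K'||K''|$.

DECIDE$(v)$ can be wrong on a piece only if, for some kept box, the piece lies in this symmetric difference, or it lies in the box and the corresponding $h$ is wrong. Each box thus contributes at most $4e|K'||K''|\le32e|K_v|/\theta$ errors in expectation. There are at most $N^2$ boxes, so the expected error is at most $\Lambda e$.

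In step (c), every $x_1\in K_{v_1}$ lies in some kept box. If no box is misjudged at $x_1$, the program selects one that really contains $x_1$. The same count therefore applies, with every term multiplied by $|K_{v_2}|\cdots|K_{v_p}|$. It again gives $\Lambda e$.

In step (b), Lemma 4 shows that $Q(c)$, restricted to $\prod_jK_{v_j}$, is a union of at most $M$ split sets. For the analysis, imagine that the recursive call is made in advance for every $j$ and *every* $u\in K_{v_j}$. This defines functions $g_j$ on the whole product, independently of the lists $S_j$. It does not change the distribution of the output, which uses only the calls with $u\in S_j$.

By property 2, $\mathbb E\,e_j\le2e$. Apply Lemma 5 conditionally on the $g_j$, and use property 2 again to return to the uniform distribution. The expected error is at most $42Mk^2(\eta+2ke)/\kappa\le\Lambda(e+\eta)$. □

**Theorem 2.** *Let $L\in\mathcal L(n,m,r,q,\tau)$. Given $\tau$-uniform positive examples and a membership oracle, Algorithm 1 outputs, with probability at least $1-\varepsilon$, a program deciding a set $\hat L$ with $|\hat L\mathbin\triangle L|\le\varepsilon|L|$. It does so within the bounds of Theorem 1.*

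*Proof.* Lemmas 2 and 3 each fail with probability at most $\varepsilon/4$. Otherwise $K_{\rm root}\subseteq L$ misses at most $\varepsilon|L|/2$ strings. By Lemma 7 and the choice of $\eta$, the expectation of $|\hat L\mathbin\triangle K_{\rm root}|$ is at most $\varepsilon^2|L|/8$. So it exceeds $\varepsilon|L|/2$ with probability at most $\varepsilon/4$. The time limit adds at most $\varepsilon/4$ to the probability of failure. □

**Corollary 1.** *Let $G$ be any MCFG as in Definition 1, with at most $s$ non-terminals and fan-out $r$, that has a sentence of length $n$. Its sentences of length $n$ can be learned to relative error $\varepsilon$, from $\tau$-uniform examples and membership queries, in time $(sn|\Sigma|\tau/\varepsilon)^{O(r^{14}\log^2n)}$. For fixed $r$, the number of examples is polynomial in $s$, $n$, $\tau$ and $1/\varepsilon$.*

*Proof.* Take $m=sn^{2r}$ and $q=1$, with the chart as its own backbone. □

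**Corollary 2.** *For fixed $q$ and $r$, consider the BFGs of reading number $q$ whose sentences of length $n$ have a backbone of width $r$, with size and ratio polynomial in $n$ and the size of the grammar. These sentences can be learned to relative error $\varepsilon$, from uniform examples and membership queries, with polynomially many examples and in quasi-polynomial time.*

*Proof.* Apply Theorem 2 to the chart of Section 3.1. □

## 6 Discussion

We begin with the extent of the class. It contains every multiple context free language, with no finite context or finite kernel assumption. The running time remains quasi-polynomial when $q$ and $r$ are polylogarithmic in $n$. In particular, taking $r=\lceil\log n\rceil$ and $m=n^{2r+1}$ gives one learner, with quasi-polynomial time and sample size, that succeeds on each multiple context free language at all sufficiently large lengths.

For grammars with conjunction, both restrictions are needed. Assume that there are pseudorandom functions $F_K:\{0,1\}^\ell\to\{0,1\}$, computed by formulas of depth $O(\log\ell)$, that no quasi-polynomial time algorithm distinguishes from random functions with constant advantage. The construction of [18] provides them if the decisional Diffie–Hellman problem is subexponentially hard. The following argument is in the style of [6].

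**Theorem 3.** *Under this assumption, neither of the following classes can be learned with $\varepsilon=1/10$ from uniform examples and membership queries, if the learner and its output must run in time quasi-polynomial in $n$ and the size of the grammar:*

1. *BFGs of reading number 2;*
2. *BFGs with a backbone of size $O(n)$, width 1 and ratio 3.*

*Proof.* In each case we give an encoding $x\mapsto w(x)$, independent of $K$, and a BFG of polynomial size for $\{w(x)\mid F_K(x)=1\}$. By pseudorandomness, all but an $o(1)$ fraction of keys have $F_K(x)=1$ on at least a third of the inputs.

For the first class, compute $F_K$ by a branching program of width 5 and polynomial even length $t$ [19]. Let $w(x)=(xx^R)^{t/2}d$, which has $t$ blocks of length $\ell$ and an end marker. One context free grammar checks that block $2i$ reverses block $2i-1$ for every $i$. We intersect it with an automaton that runs the program, taking the input bit for step $i$ from block $i$. A second grammar checks that block $2i+1$ reverses block $2i$. Put both in Chomsky normal form, with start symbols $S_1$ and $S_2$, and add $\{S\}\to\{S_1,S_2\}\{E\}$ and $\{E\}\to d$. The reading number is 2.

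For the second class, take a layered formula for $F_K$ of depth $t$, with negations only at the inputs, and let $w(x)=xd^t$. Each literal gets a feature, defined by a regular grammar, for the strings of length $\ell$ that satisfy it. An AND gate $G$ with inputs $G_1,G_2$ gets the rule $\{G\}\to\{G_1,G_2\}\{E\}$. An OR gate gets $\{G\}\to\{G_1\}\{E\}$ and $\{G\}\to\{G_2\}\{E\}$. The language $\{0,1\}^\ell d^t$ gives the backbone.

An oracle for a function $F$ lets us answer membership queries and produce uniform examples by rejection. Run the learner with a quasi-polynomial time limit, and compare its prediction on $w(x)$ with $F(x)$ for a fresh random $x$. If $F=F_K$, they agree with probability at least $0.81-o(1)$. If $F$ is random, they agree with probability at most $1/2+o(1)$. This contradicts the assumption. □

The distributional learners of [1–5] identify a grammar exactly in the limit, for restricted classes. Our guarantee is of a different kind: it is approximate and concerns one length, but it bounds the total time and covers every MCFG. The closest quantitative results that we know concern DNF formulas, which have plain charts of width 1. Jackson [20] learns them in polynomial time under the uniform distribution with membership queries. De, Diakonikolas and Servedio [16] learn them in quasi-polynomial time from uniform positive examples alone, by first finding a superset in which the target is dense. Our basis plays a similar role.

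Several other ideas are borrowed. The potential argument in Lemma 5 is a standard form of boosting [21]. The use of $1-2\nu$ follows the analysis of DNF in [20], and extending a cut from a sample follows Frieze and Kannan [22]. Lemma 4 is close in spirit to lower bounds for oblivious branching programs [23].

**Linguistics.** The result shows that discontinuous constituents, crossing dependencies and unbounded ambiguity do not, in themselves, force a learner of strings into exponential time. The method is still distributional, since it uses only the effect of placing pieces of strings in other contexts.

It nevertheless falls short of a model of acquisition in three ways. The running time is not polynomial, and its exponents are far from practical. The output recognises the sentences of one length and assigns them no structure. Finally, real utterances are far from uniform, and a general stochastic grammar can make $\tau$ exponential. Whether the membership oracle suffices to overcome these limitations for all multiple context free languages is left open.
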